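\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Top}{\operatorname{top}}

\begin{document}
\sloppy
\title{A Quantitative Gibbard--Satterthwaite Theorem for Incomplete Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many voting rules become hard to manipulate in the worst case when the other votes are known only as partial orders. Dey, Misra and Narahari, who showed this, asked what happens on average. We consider $n$ independent uniform votes in which each pairwise comparison is revealed with probability $p\in(0,1)$, and we measure the gain from a lie by averaging over the extensions of the partial votes.

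For a fixed number $m\ge3$ of candidates, we characterize the rules that missing information protects. The sum of the voters' mean squared gains tends to zero for every $p$ if and only if the rule's forecasts from partial votes asymptotically equal those of a strategyproof randomized rule. The proof rests on a stability version of Gibbard's theorem on randomized rules, uniform in $n$. For anonymous rules we also give a sharp test. Suppose that the highest winning chances which partial votes can give the candidates, with non-vanishing probability, add up to more than $2$. Then for every $p$, each voter has, with constant probability, a lie that gains $\Omega(1/\sqrt n)$. Both the constant $2$ and the order $1/\sqrt n$ are optimal. Finally, let $m$ be large and $n\ge m^2$, with a constant expected number of undetermined pairs per vote. Then polynomially many evaluations of the rule yield an inverse polynomial expected gain under every scoring rule with random tie-breaking and every anonymous, neutral, Condorcet-consistent rule.
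\end{abstract}

\section{Introduction}

A voting rule turns the rankings submitted by voters into a winner. By the theorem of Gibbard and Satterthwaite~\cite{G73,S75}, every non-dictatorial deterministic rule with at least three possible winners sometimes rewards a voter for submitting a false ranking. The theorem imagines a voter who knows all the other votes. This paper asks how much of it survives when she knows only a part of each.

\subsection{Background}

Two ways around the theorem have been examined in depth. The first is randomization. Gibbard~\cite{G77} showed that it helps little: every strategyproof randomized rule is a lottery over rules that consult a single voter and rules that consider only two candidates. The second is computational hardness, proposed by Bartholdi, Tovey and Trick~\cite{BTT}. Its limits are set by the quantitative Gibbard--Satterthwaite theorems of Friedgut, Kalai, Keller and Nisan~\cite{FKKN}, Isaksson, Kindler and Mossel~\cite{IKM}, and Mossel and R\'acz~\cite{MR}. If a deterministic rule is far from strategyproof, a uniformly random profile has an easily found manipulation with inverse polynomial probability.

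A third way is to withhold information. Dey, Misra and Narahari~\cite{DMN15,DMN18} give the manipulators a partial order for each other voter. A \emph{weak} manipulation succeeds in some extension of these orders, and a \emph{strong} one succeeds in all of them. They show that several rules that are otherwise easy to manipulate become intractable, often with only a constant number of undetermined pairs per vote. They close~\cite{DMN15} by asking for an average-case analysis.

\subsection{Motivation}

The known quantitative theorems do not supply this analysis. They locate a small set of profiles on which a lie helps. A voter who cannot see the profile cannot aim at that set, and the same lie may hurt her more often than it helps. Indeed, when she has no information at all, no lie is profitable under a large class of neutral rules~\cite{MS}. So missing information might protect elections on average, where computational hardness does not.

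To decide whether it does, we need a notion between weak and strong manipulation, because these two degenerate on random instances. Take plurality with a fixed number of candidates, and hide each comparison with constant probability. A linear number of votes is then entirely unknown. With high probability every candidate wins in some extension and no candidate wins in all of them. The informative quantity is the \emph{fraction} of extensions in which the manipulator likes the winner. For uniformly random votes this fraction is her expected utility.

\subsection{Related Work and Contributions}

Conitzer, Walsh and Xia~\cite{CWX} study lies that do no harm in any extension. Lu et al.~\cite{LTPB} compute manipulations against a distribution of votes, and Holliday, Kristoffersen and Pacuit~\cite{HKP} study manipulation with limited information experimentally. Birrell and Pass~\cite{BP} relax strategyproofness by a worst-case additive error. Two works are closest to ours. Majumdar and Sen~\cite{MS} show that, for unanimous deterministic rules, exact Bayesian incentive compatibility under a generic independent prior forces dictatorship; this gives no bound on the gain. Carroll~\cite{Car} bounds the gain from lying under anonymous rules, for the worst belief in which the other votes are independent and identically distributed. He obtains lower bounds of order $1/\sqrt n$ under additional axioms, and a rule that does better by using the votes as a source of randomness (see also~\cite{LLP}). Here the belief is the one that arises from random partial votes, the lower bounds hold on average, and the characterization needs no axioms.

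All our results assume independent uniform votes. The first three are for a fixed number of candidates.
\begin{enumerate}
\item \emph{Stability of Gibbard's theorem} (Theorem~\ref{thm:gibbard}). If the mean squared gains of fully informed voters have a small sum, then a randomized rule is close to an exactly strategyproof one. The bound does not depend on $n$. The theorems of~\cite{FKKN,IKM,MR} concern deterministic rules only.
\item \emph{A characterization} (Theorems~\ref{thm:dichotomy} and~\ref{thm:char}). The same sum vanishes at every level of incomplete information exactly when partial votes cannot distinguish the rule from a strategyproof randomized rule. In this sense the third way around Gibbard--Satterthwaite reduces to the first.
\item \emph{A sharp test} (Theorem~\ref{thm:threshold}). Consider rules in which single voters have negligible effect, such as anonymous rules. If the peak winning chances of the candidates sum to more than $2$, then any positive fraction of the comparisons allows a gain of order $1/\sqrt n$ with constant probability. By comparison, a fully informed plurality voter has a profitable lie with probability only $O(1/\sqrt n)$.
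\item \emph{Many candidates} (Theorems~\ref{thm:many} and~\ref{thm:alg}). For anonymous neutral rules we obtain bounds polynomial in the number of candidates. They apply when a constant expected number of pairs per vote is undetermined, the amount of missing information in the hardness results of~\cite{DMN18}.
\end{enumerate}
Table~\ref{tab} lists the consequences. Our proofs use conditioning on one pairwise comparison as in~\cite{FKKN}, adjacent swaps as in~\cite{G77,IKM}, and reverse hypercontractivity as in~\cite{Mos,MR}. Falik and Friedgut~\cite{FF} earlier used a quadratic form to prove robust impossibility theorems, for a different independence condition.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{5.6cm}|p{2.1cm}|p{2.3cm}|p{4.3cm}|}\hline
Rules & Candidates & Information & Gain\\\hline\hline
Deterministic, noise stable, far from one-voter and two-outcome rules & fixed & some $p<1$ & $\Omega(1/\sqrt n)$ with constant probability (Corollary~\ref{cor:stable})\\\hline
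Anonymous scoring and Condorcet-consistent rules, STV, Bucklin & fixed & every $p\in(0,1)$ & $\Omega(1/\sqrt n)$ with constant probability (Corollary~\ref{cor:rules})\\\hline
All anonymous rules & fixed & every $p\in(0,1)$ & $O(1/\sqrt n)$ in expectation (Proposition~\ref{prop:moments})\\\hline
Anonymous neutral scoring and Condorcet-consistent rules & $m$ large, $n\ge m^2$ & $p=1-\lambda/m$, $\lambda$ fixed & $1/(nm^{O(1)})$ in expectation (Theorem~\ref{thm:alg})\\\hline
\end{tabular}
\caption{Consequences for uniformly random votes, with each comparison revealed with probability $p$. Tie-breaking is specified in the statements.}\label{tab}
\end{table}

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the model. Section~\ref{sec:structure} proves the stability theorem. Sections~\ref{sec:fixed} and~\ref{sec:many} treat a fixed and a growing number of candidates, and Section~\ref{sec:con} concludes.

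\section{Preliminaries}\label{sec:prelim}

There are $n$ voters and a set $\CC$ of $m\ge3$ candidates. A \emph{vote} is an element of $\LL$, the set of linear orders on $\CC$, and $\Top_k(\tau)$ is the set of the first $k$ candidates of a vote $\tau$. A \emph{partial vote} is a partial order, and its \emph{extensions} are the votes that contain it. The profile $\sigma=(\sigma_1,\dots,\sigma_n)$ is uniform on $\LL^n$. We put $x_i^{ab}=1$ if $\sigma_i$ ranks $a$ above $b$ and $x_i^{ab}=-1$ otherwise, and $x^{ab}=(x^{ab}_1,\dots,x^{ab}_n)$.

A \emph{rule} $f$ maps each profile to a probability vector $(f_c)_{c\in\CC}$. It is \emph{deterministic} if its values are unit vectors $e_c$. It is \emph{anonymous} if it is invariant under permuting the voters, \emph{neutral} if it commutes with renaming the candidates, and \emph{Condorcet-consistent} if it surely elects a candidate who beats every other by a strict majority, whenever there is one. Maximin and Copeland are Condorcet-consistent. A \emph{scoring rule} elects a candidate of highest total score under a non-constant, non-increasing score vector. For $y\in\R^\CC$ and $A\subseteq\CC$ we write $y(A)=\sum_{c\in A}y_c$.

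We write $\|g\|^2=\E|g|^2$, with the Euclidean norm on vectors, and $z^-=\max(-z,0)$. Every function on $\LL^n$ has an orthogonal \emph{Efron--Stein decomposition} $g=\sum_{S\subseteq[n]}g^S$, where $g^S$ depends only on the votes in $S$ and has mean zero in each of them~\cite[Chapter 8]{OD}. A \emph{$\rho$-noisy copy} $\sigma'$ of $\sigma$ keeps each coordinate independently with probability $\rho$ and otherwise resamples it uniformly. The function
\[
T_\rho g=\sum_S\rho^{|S|}g^S\qquad\text{satisfies}\qquad T_\rho g(\sigma')=\E[g(\sigma)\mid\sigma'],
\]
and it is a rule whenever $g$ is. In a sequence $(f_n)$, the rule $f_n$ has $n$ voters. A sequence of deterministic rules is \emph{noise stable}~\cite{BKS} if $\sup_n\Pr[f_n(\sigma)\ne f_n(\sigma')]\to0$ as $\rho\to1$.

The notation $X\lesssim Y$ means $X\le m^KY$ for an absolute constant $K$. In Sections~\ref{sec:model}--\ref{sec:fixed}, the constants in $O(\cdot)$ may depend on $m$ and on the observation scheme defined next, but never on $n$ or on the rule.

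\section{Problem Formulation}\label{sec:model}

\begin{definition}[Observation scheme]
An observation scheme is a joint distribution of a uniform vote $\tau$ and a partial vote $Q$ such that, given $Q$, the vote $\tau$ is uniform on the extensions of $Q$. It is \emph{admissible} if $0<\Var\E[\phi(\tau)\mid Q]<\Var\phi(\tau)$ for every non-constant $\phi:\LL\to\R$. In the \emph{$p$-scheme}, each comparison of $\tau$ is revealed independently with probability $p$, and $Q$ is the transitive closure of the revealed comparisons.
\end{definition}

Thus an admissible scheme reveals something, but not everything, about each feature of a vote. The $p$-scheme is admissible for $0<p<1$, since every vote is sometimes fully revealed and sometimes fully hidden. An admissible scheme need never reveal a full vote. For $m=3$, one may choose at random between revealing the first candidate, the last candidate, and a single comparison.

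The pairs $(\sigma_j,P_j)$ are drawn independently from the scheme. Voter $i$ knows $\sigma_i$ and the partial votes $P_{-i}$ of the others, who vote truthfully.

\begin{definition}[Forecast and gain]
The \emph{forecast} of $f$ is $F=\E[f(\sigma)\mid P]$, the average of $f$ over the extensions of $P=(P_1,\dots,P_n)$. Let $F_i(\tau)=\E[f(\tau,\sigma_{-i})\mid P_{-i}]$. The \emph{gain} of voter $i$ is the random variable
\[
\Gamma_i=\max_{\tau\in\LL}\ \max_{0\le k\le m}\ \bigl(F_i(\tau)-F_i(\sigma_i)\bigr)\bigl(\Top_k(\sigma_i)\bigr).
\]
Her \emph{swap gain} $\Gamma_i^*\le\Gamma_i$ allows only those $\tau$ that differ from $\sigma_i$ by swapping two adjacent candidates. We put $M(f)=\sum_i\|\Gamma_i\|^2$ and $M^*(f)=\sum_i\|\Gamma^*_i\|^2$, and write $M_p$ and $M_p^*$ for the $p$-scheme.
\end{definition}

The gain is the largest increase in expected utility that a lie can bring, over utilities in $[0,1]$ that are non-increasing along $\sigma_i$. Complete information is the case $p=1$, and $f$ is \emph{strategyproof} in the sense of~\cite{G77} exactly when $M_1(f)=0$. By averaging, a strategyproof rule has zero gain under every scheme.

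\begin{definition}[$\delta$-manipulability]
A rule is \emph{$\delta$-manipulable} under a scheme if $\Pr[\Gamma_i^*\ge\delta/\sqrt n\,]\ge\delta$ for some voter $i$.
\end{definition}

For an anonymous rule this then holds for every voter. The cut-off $k$ can be fixed in advance at the cost of a factor $m$ in the probability.

Our first proposition relates a partly informed voter under $f$ to a fully informed voter under a randomized rule.

\begin{proposition}\label{prop:sim}
For every admissible scheme there is $\rho\in(0,1)$ such that a $\rho$-noisy copy $\sigma_j'$ of $\sigma_j$ can be generated from $P_j$ and independent randomness. For the $p$-scheme one can take $\rho=p^{m-1}$. For this $\rho$, every rule satisfies $M_1^*(T_\rho f)\le M^*(f)$.
\end{proposition}

\begin{proof}
In the $p$-scheme, $P_j$ is complete exactly when the $m-1$ adjacent pairs of $\sigma_j$ are revealed. This has probability $p^{m-1}$ whatever $\sigma_j$ is. Output $P_j$ if it is complete and a uniform vote otherwise.

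For a general admissible scheme, $\phi\mapsto\E[\phi(\sigma_j)\mid P_j]$ is injective, so its adjoint is onto. Hence there are functions $w_\tau$ with $\E[w_\tau(P_j)\mid\sigma_j]=\mathbf 1[\sigma_j=\tau]-1/m!$. Subtracting their average over $\tau$, we may assume $\sum_\tau w_\tau=0$. For small $\rho$, output $\tau$ with probability $1/m!+\rho w_\tau(P_j)$.

Let $g=T_\rho f$. For any two votes $\tau,\omega$ we have
$g(\tau,\sigma'_{-i})-g(\omega,\sigma'_{-i})=\rho\,\E[F_i(\tau)-F_i(\omega)\mid\sigma'_{-i}]$.
The last claim follows from Jensen's inequality.
\end{proof}

The next proposition shows that $M$ is on the right scale. We define $\Gamma_i(d)$ for any map $d:\LL^n\to\R^\CC$ by the same formula as for rules.

\begin{proposition}\label{prop:moments}
For every admissible scheme there are $q>2$ and $\theta\in(0,1)$ such that the following hold for all $n$.
\begin{enumerate}
\item[(a)] $\|\E[\phi\mid P]\|_q^2\le\sum_S\theta^{|S|}\|\phi^S\|^2$ for every $\phi:\LL^n\to\R$.
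\item[(b)] $\sum_i\|\Gamma_i(d)\|_q^2=O\bigl(\sum_S|S|\theta^{|S|}\|d^S\|^2\bigr)$. In particular, $M(f)=O(1)$ for every rule, and $\|\Gamma_i\|=O(1/\sqrt n)$ for every anonymous rule.
\item[(c)] For every $\gamma>0$ there is $\delta>0$, independent of $n$, such that every rule with $M^*(f)\ge\gamma$ is $\delta$-manipulable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is a standard hypercontractivity argument. First let $n=1$, and write $\E[\phi\mid P]=\mu+Y$ with $\mu=\E\phi$. We have $\|\mu+Y\|_q^2\le\mu^2+(q-1)\|Y\|_q^2$. Indeed, $s\mapsto\|\mu+sY\|_q^2$ has derivative zero at $0$, and second derivative at most $2(q-1)\|Y\|_q^2$ by H\"older's inequality. By admissibility and compactness, $\|Y\|^2\le\theta_0\Var\phi$ for some $\theta_0<1$. On a finite probability space, $\|Y\|_q/\|Y\|\to1$ uniformly as $q\to2$. So (a) holds for $n=1$, with $\theta=(1+\theta_0)/2$ and $q$ close to $2$.

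The inequality reads $\|\E[\phi\mid P]\|_q\le\|T_{\sqrt\theta}\,\phi\|$. It extends to all $n$ by induction: apply it in the last coordinate, then use Minkowski's inequality to exchange the $L^2$ norm in that coordinate with the $L^q$ norm in the others.

(b) Fix $\tau,\omega\in\LL$ and $A\subseteq\CC$. The function $(d(\tau,\cdot)-d(\omega,\cdot))(A)$ of $\sigma_{-i}$ has a component of norm $O(\|d^S\|)$ at $S\setminus\{i\}$, for each $S\ni i$. Apply (a), and sum over $i$ and over the $O(1)$ choices of $\tau,\omega,A$. For a rule, $\sum_S\|f^S\|^2\le1$.

(c) Let $B$ be the bound on $\sum_i\|\Gamma_i^*\|_q^2$ given by (b). Some voter satisfies
\[
\|\Gamma_i^*\|^2\ge\frac{\gamma}{2n}+\frac{\gamma}{2B}\|\Gamma_i^*\|_q^2,
\]
because the right sides sum to at most $\gamma$. H\"older's inequality gives
$\frac34\|\Gamma_i^*\|^2\le\|\Gamma_i^*\|_q^2\,\Pr[\Gamma_i^*\ge\|\Gamma_i^*\|/2]^{1-2/q}$.
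So $\Gamma_i^*\ge\sqrt{\gamma/(8n)}$ with probability at least $(3\gamma/(8B))^{q/(q-2)}$.
\end{proof}

\section{Stability Results}\label{sec:structure}

This section concerns complete information. Give each pair of candidates a fixed orientation $(a,b)$; sums over pairs use these orientations. Let $\LL_{ab}$ be the set of votes with $a$ immediately above $b$. For a function $\phi$ of one vote and $\tau\in\LL_{ab}$, let
\[
D^{ab}\phi(\tau)=\phi(\tau)-\phi(\tau'),\qquad\text{where $\tau'$ is $\tau$ with $a$ and $b$ swapped.}
\]
The norm of $D^{ab}\phi$ refers to the uniform distribution on $\LL_{ab}$. This set has probability $1/m$, so $\|D^{ab}\phi\|^2\le2m\|\phi\|^2$. Let $E^{ab}$ be conditional expectation given the order of $a$ and $b$. A subscript $i$ means that an operator acts on the $i$th vote, and $E^{ab}_{-i}=\prod_{k\ne i}E^{ab}_k$. Operators on different votes commute.

Gibbard~\cite{G77} observed that a rule is strategyproof exactly when swapping two adjacent candidates affects no third candidate and does not hurt the one that moves up. We measure the failure of these two conditions by
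\[
N(g)=\sum_i\sum_{(a,b)}\sum_{c\notin\{a,b\}}\|D_i^{ab}g_c\|^2,\qquad
V(g)=\sum_i\sum_{(a,b)}\|(D_i^{ab}g_a)^-\|^2 .
\]
The functions $D_i^{ab}g^S$ vanish for $S\not\ni i$ and are orthogonal for distinct $S\ni i$. Hence $N(g)=\sum_SN(g^S)$.

\begin{lemma}\label{lem:local}
Every rule satisfies $N(g)+V(g)\lesssim M_1^*(g)$. If $N(g)=V(g)=0$, then $g$ is strategyproof.
\end{lemma}

\begin{proof}
Fix $\sigma_{-i}$ and $\tau\in\LL_{ab}$. Let $y=g(\tau,\sigma_{-i})-g(\tau',\sigma_{-i})$, and let $\beta$ be the larger of the swap gains of voter $i$ at these two profiles. Then $y(A)\ge-\beta$ for every initial segment $A$ of $\tau$, and $y(A)\le\beta$ for every initial segment $A$ of $\tau'$. For $c\notin\{a,b\}$, the set $\{c\}$ is the difference of two common initial segments, so $|y_c|\le2\beta$. The set $\{a\}$ is an initial segment of $\tau$ minus a common one, so $y_a\ge-2\beta$. Squaring, averaging and summing gives the first claim.

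For the second, turn any lie into the true vote by adjacent swaps that each correct one inverted pair. Each swap can only move probability from a worse candidate to a better one.
\end{proof}

Karzanov and Khachiyan~\cite{KK} showed that the adjacent-swap walk on the extensions of any partial order on $m$ elements has conductance at least inverse polynomial in $m$. By Cheeger's inequality, the same is true of its spectral gap. Applied to the empty order, and to an order with one comparison, this gives the following.

\begin{lemma}\label{lem:poincare}
For every function $\phi$ of one vote and every pair $(a,b)$,
\[
\|\phi-\E\phi\|^2\lesssim\sum_{(y,z)}\|D^{yz}\phi\|^2,\qquad
\|\phi-E^{ab}\phi\|^2\lesssim\sum_{(y,z)\ne(a,b)}\|D^{yz}\phi\|^2 .
\]
\end{lemma}

The next lemma underlies all our theorems. It says that when $N(g)$ is small, different voters interact only through contests between two candidates. It loses no factor that depends on $n$.

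\begin{lemma}\label{lem:structure}
For every rule $g$ there are real functions $h^{ab}=-h^{ba}$ of the profile, with $h^{ab}$ depending only on $x^{ab}$ and $\|h^{ab}\|\lesssim1$, such that
\begin{enumerate}
\item[(a)] $\displaystyle\sum_a\Bigl\|\sum_{|S|\ge2}g^S_a-\sum_{b\ne a}h^{ab}\Bigr\|^2\lesssim N(g)$;
\item[(b)] $\displaystyle\sum_i\bigl\|E_{-i}^{ab}D_i^{ab}g_a-D_i^{ab}g_a^{\{i\}}-D_i^{ab}h^{ab}\bigr\|^2\lesssim N(g)$ for every pair $(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\ge2$ and let $G=g^S$. The coordinates of $G$ sum to zero. Let $\epsilon_k^2$ be the contribution of voter $k$ to $N(G)$, so that $N(G)=\sum_{k\in S}\epsilon_k^2$.

Take distinct $j,k\in S$ and distinct pairs $(a,b)$ and $(y,z)$. Every coordinate of $D_k^{yz}D_j^{ab}G$ outside $\{a,b\}$ has norm $\lesssim\epsilon_j$, and every coordinate outside $\{y,z\}$ has norm $\lesssim\epsilon_k$. At most one coordinate remains, and it is minus the sum of the others. Thus $\|D_k^{yz}D_j^{ab}G\|\lesssim\epsilon_j+\epsilon_k$.

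Now fix $(a,b)$ and omit it from the notation. Lemma~\ref{lem:poincare}, applied to vote $k$, gives
\begin{equation}\label{eq:one}
\|(I-E_k)D_jG_a\|\lesssim\epsilon_j+\epsilon_k .
\end{equation}
Write $\chi_R=\prod_{l\in R}x_l^{ab}$. Since $G$ has mean zero in each vote of $S$, we have
\[
E_{-j}D_jG_a=\ell_j(\tau_j)\,\chi_{S\setminus\{j\}}
\]
for some function $\ell_j$ on $\LL_{ab}$. Let $G'$ be $G_a$ with $E_l$ applied for all $l\ne j,k$. By~\eqref{eq:one}, $\|D_jG'-\ell_j\chi_{S\setminus\{j\}}\|\lesssim\epsilon_j+\epsilon_k$. Applying $D_k$ gives
\[
\|D_kD_jG'-2\ell_j(\tau_j)\chi_{S\setminus\{j,k\}}\|\lesssim\epsilon_j+\epsilon_k .
\]
The same holds with $j$ and $k$ exchanged, and $D_kD_j=D_jD_k$. So, for independent uniform $\tau_j,\tau_k\in\LL_{ab}$,
\begin{equation}\label{eq:two}
\E\,|\ell_j(\tau_j)-\ell_k(\tau_k)|^2\lesssim\epsilon_j^2+\epsilon_k^2 .
\end{equation}

Choose $i\in S$ with the \emph{smallest} $\epsilon_i$, so that $\sum_{k\in S}(\epsilon_i^2+\epsilon_k^2)\le2N(G)$. Put $\lambda=\lambda_S^{ab}=\E\ell_i$, and note that $|\lambda|\lesssim\|G\|$. For $j=i$, the left side of~\eqref{eq:two} equals $\|\ell_i-\lambda\|^2+\|\ell_k-\lambda\|^2$. Summing over $k\in S\setminus\{i\}$ gives
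\begin{equation}\label{eq:three}
\sum_{k\in S}\|\ell_k-\lambda\|^2\lesssim N(G).
\end{equation}
The $E_k$ are commuting orthogonal projections, so $\|(I-E_{-i})\psi\|^2\le\sum_{k\ne i}\|(I-E_k)\psi\|^2$ for every $\psi$. With~\eqref{eq:one} and~\eqref{eq:three}, this yields
\begin{equation}\label{eq:four}
\|D_iG_a-\lambda\chi_{S\setminus\{i\}}\|^2\lesssim N(G).
\end{equation}

Restore the superscripts and let $H=\frac12\sum_{(a,b)}\lambda_S^{ab}\chi_S^{ab}(e_a-e_b)$. For every pair, $\|D_i^{ab}(G-H)\|^2\lesssim N(G)$. Indeed, coordinate $a$ is~\eqref{eq:four}, the coordinates outside $\{a,b\}$ have norm at most $\epsilon_i$, and all coordinates sum to zero. Since $G-H$ has mean zero in vote $i$, Lemma~\ref{lem:poincare} gives $\|G-H\|^2\lesssim N(G)$.

Finally, let $h^{ab}=\frac12\sum_{|S|\ge2}\lambda_S^{ab}\chi_S^{ab}$ for each oriented pair, and $h^{ba}=-h^{ab}$. By orthogonality, summing the last bound over $S$ proves (a), and summing~\eqref{eq:three} over $S$ proves (b).
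\end{proof}

To repair monotonicity we use the directed Poincar\'e inequality of Fei and Ferreira Pinto Jr.~\cite{FP}. We include a short proof by their gradient flow method. For $h:\{-1,1\}^n\to\R$, let $\partial_ih$ be half the value of $h$ at $x_i=1$ minus half its value at $x_i=-1$.

\begin{lemma}\label{lem:directed}
For every $h:\{-1,1\}^n\to\R$ there is a non-decreasing $h^*$ with $\|h-h^*\|^2\le\sum_i\|(\partial_ih)^-\|^2$.
\end{lemma}

\begin{proof}
Let $r_i=x_i(\partial_ih)^-$ and $W=\sum_i\|r_i\|^2$. For $i\ne j$,
\[
\langle r_i,r_j\rangle=\E\bigl[\partial_j\bigl((\partial_ih)^-\bigr)\,\partial_i\bigl((\partial_jh)^-\bigr)\bigr]\ge0,
\]
because each factor is zero or has the sign of $-\partial_i\partial_jh$. Let $h$ evolve by the Lipschitz differential equation $\dot h=\sum_ir_i$, the gradient flow of $W/2$. Then $\|\dot h\|^2\ge W$ and $\dot W=-2\|\dot h\|^2$. So $W\to0$, and $\frac{d}{dt}\sqrt W\le-\|\dot h\|$ while $W>0$. The path therefore has length at most the initial value of $\sqrt W$, and its limit is non-decreasing.
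\end{proof}

\begin{theorem}\label{thm:gibbard}
For every $m\ge3$ and $\epsilon>0$ there is $\gamma>0$ such that, for every $n$, every rule $g$ with $M_1^*(g)\le\gamma$ satisfies $\|g-g^*\|\le\epsilon$ for some strategyproof rule $g^*$.
\end{theorem}

\begin{proof}
Assume $\gamma\le1$. By Lemma~\ref{lem:local}, $N(g)+V(g)=O(\gamma)$. We first make the incentive conditions exact, allowing negative probabilities, and then restore non-negativity.

\emph{Step 1: exact incentives.} Consider the finite-dimensional space of mean-zero maps $\LL\to\R^\CC$ whose coordinates sum to zero. Let $\UU$ be its subspace on which $N$ vanishes, and let $u_i$ be the orthogonal projection of $g^{\{i\}}$ onto $\UU$. Since $N$ is a positive semidefinite quadratic form,
\begin{equation}\label{eq:project}
\sum_i\|g^{\{i\}}-u_i\|^2=O(N(g)).
\end{equation}
For each oriented pair let $w_i^{ab}=w_i^{ba}=\min_{\tau\in\LL_{ab}}D^{ab}u_{i,a}(\tau)$. With $h^{ab}$ from Lemma~\ref{lem:structure}, define
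\[
v_{i,a}=u_{i,a}-\tfrac12\sum_{b\ne a}w_i^{ab}x_i^{ab},\qquad
k^{ab}=h^{ab}+\tfrac12\sum_iw_i^{ab}x_i^{ab}.
\]
Then $v_i\in\UU$, $D^{ab}v_{i,a}\ge0$, and $\sum_i\|v_i\|^2=O(1)$.

Conditional expectation does not increase the norm of a negative part. So Lemma~\ref{lem:structure}(b) and~\eqref{eq:project} give
\[
\sum_i\bigl\|(D_i^{ab}u_{i,a}+D_i^{ab}h^{ab})^-\bigr\|^2=O(\gamma).
\]
The first term inside depends only on vote $i$, and the second only on the other votes. Fix vote $i$ at the minimizer defining $w_i^{ab}$, which costs a factor $|\LL_{ab}|$. We get $\sum_i\|(D_i^{ab}k^{ab})^-\|^2=O(\gamma)$. Lemma~\ref{lem:directed} supplies a non-decreasing function $K^{ab}$ of $x^{ab}$ with $\|K^{ab}-k^{ab}\|^2=O(\gamma)$. Put $K^{ba}=-K^{ab}$ and
\[
\bar g_a=\E g_a+\sum_iv_{i,a}+\sum_{b\ne a}K^{ab}.
\]
By Lemma~\ref{lem:structure}(a) and~\eqref{eq:project}, $\|g-\bar g\|^2=O(\gamma)$. Since $g_a\ge0$,
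\begin{equation}\label{eq:negative}
\Pr[\bar g_a\le-s]=O(\gamma/s^2)\qquad\text{for all }s>0.
\end{equation}

Generate each vote by sorting independent uniform utilities $t_{i,c}\in[0,1]$. Every summand of $\bar g_a$ is non-decreasing in each $t_{i,a}$ and non-increasing in each $t_{i,b}$ with $b\ne a$. Consider events stating that a sum of some of these summands is at most a given number. By Harris's inequality~\cite{Har}, any collection of such events holds simultaneously with probability at least the product of their probabilities.

\emph{Step 2: few of the $v_i$ matter.} Fix $\eta\in(0,1/2)$. Order the voters by decreasing $\|v_i\|$, and let $Z=\sum_{i>r}v_i$ for an integer $r$ to be chosen. (If $n\le r$, then $Z=0$.) The summands of $Z$ are independent, centered, and bounded by $O(r^{-1/2})$. As $\|\bar g_a-Z_a\|=O(1)$, there is $B=O(1)$, independent of $r$, with $\Pr[\bar g_a-Z_a\le B]\ge1/2$. Let $\kappa>0$ be the probability that a standard normal variable is at most $-(B+1)/\eta$.

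Suppose $\|Z_a\|\ge\eta$. By the Berry--Esseen theorem,
\[
\Pr[Z_a\le-B-1]\ge\kappa-O\bigl(1/(\eta\sqrt r)\bigr)\ge\kappa/2
\]
for a suitable $r=r(m,\eta)$. Harris's inequality then gives $\Pr[\bar g_a\le-1]\ge\kappa/4$. This contradicts~\eqref{eq:negative} when $\gamma$ is small in terms of $m$ and $\eta$. Hence $\|Z_a\|<\eta$, and so $\Pr[Z_a\le2\eta]\ge3/4$, for every $a$.

\emph{Step 3: truncation.} For all $a\ne b$, let $\alpha^{ab}$ be the least number with $\Pr[K^{ab}\le\alpha^{ab}]\ge\eta$. Then $K^{ab}$ lies outside $[\alpha^{ab},-\alpha^{ba}]$ with probability less than $2\eta$; in particular, this interval is non-empty. Let $\tilde K^{ab}$ be $K^{ab}$ truncated to the interval. It is still non-decreasing in $x^{ab}$, and $\tilde K^{ba}=-\tilde K^{ab}$. Put
\[
\tilde g_a=\E g_a+\sum_{i\le r}v_{i,a}+\sum_{b\ne a}\tilde K^{ab},\qquad
\mu_a=\E g_a+\sum_{i\le r}\min v_{i,a}+\sum_{b\ne a}\alpha^{ab}.
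\]
Clearly $\tilde g_a\ge\mu_a$ everywhere. Consider the event that every $v_{i,a}$ with $i\le r$ is at its minimum, that $K^{ab}\le\alpha^{ab}$ for all $b\ne a$, and that $Z_a\le2\eta$. By Harris's inequality it has probability at least $\frac34(m!)^{-r}\eta^{m-1}$. On it, $\bar g_a\le\mu_a+2\eta$. For small $\gamma$, \eqref{eq:negative} therefore forces $\mu_a\ge-3\eta$.

The coordinates of $\tilde g$ sum to $1$, so $g_a^*=(\tilde g_a+3\eta)/(1+3m\eta)$ defines a rule. It has $N(g^*)=V(g^*)=0$ and is thus strategyproof. Outside an event of probability $O(\eta)$ we have $\tilde g=\bar g-Z$. Also, $|g^*-\tilde g|=O(\eta)$ and $|g-g^*|^2\le2$ everywhere. Hence $\|g-g^*\|^2=O(\gamma+\eta)$. Choose $\eta$ small, then $r$, then $\gamma$.
\end{proof}

\section{Manipulability Results}\label{sec:fixed}

Throughout this section $m\ge3$ is fixed.

\begin{theorem}\label{thm:dichotomy}
Fix an admissible scheme, with $\rho$ as in Proposition~\ref{prop:sim}, and $\epsilon>0$. There is $\delta>0$ such that, for every $n$ and every rule $f$, either $f$ is $\delta$-manipulable or $\|T_\rho f-g^*\|\le\epsilon$ for some strategyproof rule $g^*$.
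\end{theorem}

\begin{proof}
If there is no such $g^*$, then $M^*(f)\ge M_1^*(T_\rho f)>\gamma$, by Proposition~\ref{prop:sim} and Theorem~\ref{thm:gibbard}. Apply Proposition~\ref{prop:moments}(c).
\end{proof}

For noise stable rules we recover the familiar exceptions of the Gibbard--Satterthwaite theorem.

\begin{corollary}\label{cor:stable}
Let $(f_n)$ be a noise stable sequence of deterministic rules, and let $\epsilon>0$. Suppose each $f_n$ differs, on at least an $\epsilon$ fraction of the profiles, from every deterministic rule that depends on one voter or has at most two outcomes. Then there are $p<1$ and $\delta>0$ such that every $f_n$ is $\delta$-manipulable under the $p$-scheme.
\end{corollary}

\begin{proof}
We have $\|f_n-T_\rho f_n\|^2\le2\Pr[f_n(\sigma)\ne f_n(\sigma')]$. So we can choose $\rho=p^{m-1}<1$ with $\|f_n-T_\rho f_n\|<\epsilon/2$ for all $n$. Apply Theorem~\ref{thm:dichotomy} with $\epsilon/2$. In its second case $\|f_n-g^*\|<\epsilon$, so $g^*$ elects the winner of $f_n$ with probability greater than $1-\epsilon$. By Gibbard's theorem~\cite{G77}, $g^*$ is a mixture of rules that depend on one voter or have at most two outcomes. Each of these is a mixture of deterministic rules of the same kind. One of the latter agrees with $f_n$ with probability greater than $1-\epsilon$, a contradiction.
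\end{proof}

We can now say exactly which rules are protected by incomplete votes.

\begin{theorem}\label{thm:char}
For any sequence of rules $(f_n)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $M_p(f_n)\to0$ for every $p\in(0,1)$.
\item[(b)] There are strategyproof rules $g_n$ such that $\|\E[f_n-g_n\mid P]\|\to0$ under the $p$-scheme, for every $p\in(0,1)$.
\end{enumerate}
\end{theorem}

For anonymous rules, (a) says that each voter's root mean square gain is $o(1/\sqrt n)$.

\begin{proof}
By Proposition~\ref{prop:moments}(a), for any $\rho_n\to1$ and any admissible scheme,
\begin{equation}\label{eq:forecast}
\|\E[f_n-T_{\rho_n}f_n\mid P]\|^2\le\max_{s\ge0}\ \theta^s(1-\rho_n^s)^2\to0 .
\end{equation}
Assume (a). By Proposition~\ref{prop:sim}, $M_1^*(T_\rho f_n)\to0$ for every $\rho\in(0,1)$. This remains true for $\rho=\rho_n$ if $\rho_n\to1$ slowly enough. Theorem~\ref{thm:gibbard} gives strategyproof rules $g_n$ with $\|T_{\rho_n}f_n-g_n\|\to0$, and (b) follows from~\eqref{eq:forecast}.

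Assume (b). Fix $p$, and let $d_n=f_n-g_n$ and $\rho=p^{m-1}$. With the noisy copy of Proposition~\ref{prop:sim}, $T_\rho d_n(\sigma')$ is a conditional expectation of $\E[d_n\mid P]$. So $\|T_\rho d_n\|\to0$, and $\sum_{|S|=s}\|d_n^S\|^2\to0$ for each fixed $s$. Since $g_n$ is strategyproof, $\Gamma_i(f_n)\le\Gamma_i(d_n)$. As $\|d_n\|^2\le2$, Proposition~\ref{prop:moments}(b) and dominated convergence give $M_p(f_n)\to0$.
\end{proof}

The next theorem gives a test that is easy to apply. Its hypothesis may be checked with almost complete information, while its conclusion holds however little the manipulator sees.

\begin{definition}[Peak chance]
Given a sequence $(f_n)$, call $t\in[0,1]$ \emph{attainable} for a candidate $c$ if $\liminf_n\Pr[F_c\ge t]>0$ under the $p$-scheme for some $p\in(0,1)$. The \emph{peak chance} $\pi_c$ is the supremum of the attainable values. The sequence has \emph{negligible voters} if $\max_i\|f_n^{\{i\}}\|\to0$.
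\end{definition}

Here $f^{\{i\}}=\E[f\mid\sigma_i]-\E f$. Anonymous rules have negligible voters, since they satisfy $\|f_n^{\{i\}}\|^2\le1/n$.

We use the following form of reverse hypercontractivity~\cite{MORSS} (see also~\cite[Lemma 2.4]{MR}). If $y'$ is uniform on $\{-1,1\}^n$, $y$ is a $\rho$-noisy copy of it, and the sets $A,B$ have probability at least $\eta$, then $\Pr[y'\in A,\ y\in B]\ge\eta^{2/(1-\rho)}$.

\begin{lemma}\label{lem:reverse}
Fix a candidate $a$. For each $b\ne a$, let $A_b$ be an event of probability at least $\eta>0$ that is determined by $x^{ab}$. Then $\Pr[\bigcap_bA_b]$ is at least a positive constant depending only on $m$ and $\eta$.
\end{lemma}

\begin{proof}
We add the events one at a time. Suppose the intersection $A$ so far has probability at least $\kappa$ and is determined by $X=(x^{ab})_{b\in J}$. Let $d\notin J\cup\{a\}$. Given $X$, the bits $x_i^{ad}$ are independent, and each takes each value with probability at least $1/(|J|+2)\ge1/m$. So we can generate $x^{ad}$ by first drawing a vector $y'$ given $X$, coordinate by coordinate, and then taking a $(1-2/m)$-noisy copy. The vector $y'$ is uniform because $x^{ad}$ is. The set of $y'$ with $\Pr[A\mid y']\ge\kappa/2$ has probability at least $\kappa/2$. Hence $\Pr[A\cap A_d]\ge(\kappa/2)\min(\kappa/2,\eta)^m$.
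\end{proof}

\begin{theorem}\label{thm:threshold}
Suppose $(f_n)$ has negligible voters and $\sum_c\pi_c>2$. Then for every admissible scheme there is $\delta>0$ such that $f_n$ is $\delta$-manipulable for all large $n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:moments}(c), it suffices to show $\liminf M^*(f_n)>0$. Suppose instead that $M^*(f_n)\to0$ along a subsequence, to which we restrict attention.

\emph{Step 1: from one noise level to all.} By Proposition~\ref{prop:sim} and Lemma~\ref{lem:local}, $N(T_\rho f_n)\to0$ for one $\rho>0$. Now
\[
N(T_\rho f_n)=\sum_s\rho^{2s}N_{n,s},\qquad\text{where }N_{n,s}=\sum_{|S|=s}N(f_n^S)=O(s).
\]
So $N_{n,s}\to0$ for each $s$, and $N(T_\rho f_n)\to0$ for every $\rho<1$. Choose $\rho_n\to1$ slowly enough that $g=T_{\rho_n}f_n$ satisfies $N(g)\to0$. By Lemma~\ref{lem:structure}(a) and~\eqref{eq:project},
\[
g_a=\E g_a+\sum_iu_{i,a}+\sum_{b\ne a}h^{ab}+o(1),
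\]
where the error is in $L^2$, $u_i\in\UU$, and $\max_i\|u_i\|\to0$.

\emph{Step 2: the one-voter terms are pairwise too.} Generate the votes from independent uniform utilities, as before. For distinct candidates $a,b,d$, draw fresh utilities for $b$ and for $d$ in every vote. Let $\sigma^b$, $\sigma^d$ and $\sigma^{bd}$ be the profiles that use the fresh utilities of the indicated candidates, and let
\[
\Delta_{bd}\phi=\phi(\sigma)-\phi(\sigma^b)-\phi(\sigma^d)+\phi(\sigma^{bd}).
\]
This operator has norm at most $4$ and annihilates every $h^{ac}$. Also $|\Delta_{bd}g_a|\le2$. So $\sum_i\Delta_{bd}u_{i,a}$ exceeds $3$ with probability $o(1)$. Its summands are independent, centered and uniformly $o(1)$. By the Berry--Esseen theorem, its variance $\sum_i\|\Delta_{bd}u_{i,a}\|^2$ must tend to zero.

Suppose that $u\in\UU$ has $\Delta_{bd}u_a=0$ for all distinct $a,b,d$. Since $u\in\UU$, the coordinate $u_a$ is a function of the $m-1$ bits $(x^{ab})_{b\ne a}$ of one vote. All values of these bits and of their fresh versions occur together with positive probability. So all mixed second differences of this function vanish, and $u_a=\sum_bw^{ab}x^{ab}$ for some coefficients. Applying $D^{ab}$ to $\sum_cu_c=0$ shows that $w^{ab}=w^{ba}$.

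As $\UU$ has finite dimension, the squared distances of the $u_i$ from maps of this form sum to $o(1)$. Absorbing the nearest such maps into the $h^{ab}$, we obtain functions $k^{ab}=-k^{ba}$ of $x^{ab}$ with
\begin{equation}\label{eq:pairs}
g_a=\E g_a+\sum_{b\ne a}k^{ab}+o(1).
\end{equation}

\emph{Step 3: bounding the peaks.} Fix $\eta\in(0,1/m)$. Let $\alpha^{ab}$ be the least number with $\Pr[k^{ab}\le\alpha^{ab}]\ge\eta$. By Lemma~\ref{lem:reverse}, the events $k^{ab}\le\alpha^{ab}$, for $b\ne a$, hold together with probability bounded away from zero. Since $g_a\ge0$, \eqref{eq:pairs} implies $\E g_a+\sum_b\alpha^{ab}\ge-o(1)$. Put $B_a=\E g_a-\sum_b\alpha^{ba}$. Then
\[
\sum_aB_a=1-\sum_a\sum_{b\ne a}\alpha^{ab}\le2+o(1).
\]
Each $k^{ab}$ exceeds $-\alpha^{ba}$ with probability less than $\eta$. So for large $n$ we have $\Pr[g_a>B_a+\eta]\le m\eta<1$. In particular $B_a+\eta\ge0$, and $\E\max(g_a-B_a-\eta,0)\le m\eta$. By Jensen's inequality and~\eqref{eq:forecast}, the forecast of $f_n$ under any $p$-scheme with $p\in(0,1)$ satisfies
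\[
\E\max(F_a-B_a-\eta,0)\le m\eta+o(1).
\]
Choose attainable values $t_a$ with $\sum_at_a>2$. There is $\kappa>0$, independent of $\eta$, such that for each $a$ some $p$-scheme has $\Pr[F_a\ge t_a]\ge\kappa$ for large $n$. Thus $t_a\le B_a+\eta+m\eta/\kappa+o(1)$. Summing over $a$ and letting $n\to\infty$ gives $\sum_at_a\le2+m\eta+m^2\eta/\kappa$. This is false for small $\eta$.
\end{proof}

To compute peak chances we bias the votes slightly towards one candidate.

\begin{lemma}\label{lem:tilt}
Take the $p$-scheme and $\rho=p^{m-1}$. Let $\phi:\LL\to\R$ and $\beta>0$ satisfy $\E\phi=0$, $\|\phi\|\le1$ and $|\beta\phi|\le1$. Let $w$ be the probability that $f$ elects $c$ when the votes are independent with density $1+\rho\beta\phi$. Then for $0\le t\le w$, both $\Pr[F_c>t]$ and $\Pr[(T_\rho f)_c>t]$ are at least $(w-t)^2e^{-n\beta^2}$.
\end{lemma}

\begin{proof}
With $\sigma'$ from Proposition~\ref{prop:sim}, let $Z=\prod_j(1+\beta\phi(\sigma_j'))$. Then $Z\ge0$, $\E Z=1$, $\E Z^2\le e^{n\beta^2}$, and $\E[Z\mid\sigma]=\prod_j(1+\rho\beta\phi(\sigma_j))$. Let $X$ be either $F_c$ or $(T_\rho f)_c(\sigma')$. In both cases
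\[
w=\E[Zf_c(\sigma)]=\E[ZX]\le t+\|Z\|\Pr[X>t]^{1/2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rules}
The conclusion of Theorem~\ref{thm:threshold} holds for:
\begin{enumerate}
\item[(a)] every sequence of anonymous Condorcet-consistent rules;
\item[(b)] every scoring rule, single transferable vote (STV), and Bucklin with ties in the deciding round resolved by the number of appearances, with all remaining ties broken anonymously;
\item[(c)] every noise stable sequence of deterministic rules with negligible voters in which three candidates each win with probability bounded away from zero.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), fix $c$ and $p$. Apply Lemma~\ref{lem:tilt} with $\phi=\mathbf 1[c\text{ is first}]-1/m$ and $\beta=A/\sqrt n$. Consider the lead of $c$ over another candidate in their pairwise contest, in score, in first places within any subset containing both, or in appearances among the top $\ell<m$ positions. Under the biased distribution, each lead has mean $\Omega(A\sqrt n)$ and variance $O(n)$. So all these leads are positive, and $c$ wins, with probability $1-O(A^{-2})$. Letting $A$ grow shows that $\pi_c=1$. Hence $\sum_c\pi_c=m>2$.

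For (c), $\sigma'$ is generated from $P$, so $\|f_n-F\|^2\le\E|f_n(\sigma)-f_n(\sigma')|^2$. This tends to zero uniformly in $n$ as $p\to1$. Hence each of the three candidates has $\pi_c=1$.
\end{proof}

The order $1/\sqrt n$ is optimal by Proposition~\ref{prop:moments}(b). So is the constant $2$. The example below borrows from Carroll~\cite{Car} the idea of letting the votes select a pair of finalists.

\begin{proposition}\label{prop:tight}
For every $m\ge3$ there are anonymous deterministic rules $f_n$ with $\pi_c=2/m$ for all $c$, and with $M_p(f_n)\to0$ for every $p\in(0,1)$.
\end{proposition}

\begin{proof}
Fix a vote $\omega$ and number the pairs of candidates by the residues modulo $\binom m2$. The rule $f_n$ counts the votes equal to $\omega$, takes the pair with that residue, and holds a majority vote between its two members with fixed tie-breaking. Let $g_n$ be the strategyproof rule that instead picks the pair uniformly at random.

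Fix a pair $(a,b)$ and condition on $P$ and $x^{ab}$. This determines the majority winner of the pair. Consider the voters whose partial vote is empty and who order $a$ and $b$ as $\omega$ does. Their number tends to infinity in probability, and each votes $\omega$ independently with probability $2/m!$. So the conditional probability that $(a,b)$ is selected tends to $1/\binom m2$ in probability. Summing over pairs gives $\|\E[f_n-g_n\mid P]\|\to0$, and Theorem~\ref{thm:char} gives $M_p(f_n)\to0$.

The two sequences therefore also have the same peak chances. Under $g_n$, a candidate wins with probability at most $2/m$, with equality if it wins all its pairwise contests. The bias used in Corollary~\ref{cor:rules} thus gives $\pi_c=2/m$.
\end{proof}

\section{Polynomial Time Manipulation with Many Candidates}\label{sec:many}

For fixed $m$, the lies of Section~\ref{sec:fixed} are easy to find. By Hoeffding's inequality, $O(n\log n)$ random extensions suffice to estimate the effect of every swap to within $\delta/(4\sqrt n)$, with probability $1-1/n$. The hardness results of~\cite{DMN15,DMN18}, however, need a growing number of candidates. We now treat that case for anonymous neutral rules, using the fact that Lemmas~\ref{lem:local} and~\ref{lem:structure} lose only powers of $m$.

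\begin{theorem}\label{thm:many}
There is an absolute constant $K$ with the following property. Let $n\ge m\ge3$, let $f$ be anonymous and neutral, let $p\in(0,1)$, and put $\rho=p^{m-1}$. Then for every candidate $c$ and every $t\ge1$,
\[
\Pr\bigl[(T_\rho f)_c>20t/m\bigr]\le e^{1-t}+m^KM_p^*(f).
\]
\end{theorem}

\begin{proof}
Let $g=T_\rho f$. Let $\hat g(\sigma)$ be the average of $g$ at $\sigma$ and at the profile obtained by reversing every vote. The rule $\hat g$ is anonymous and neutral, and $g_c\le2\hat g_c$. The form $N$ is convex and invariant under reversal. So $N(\hat g)\le N(g)\lesssim M_p^*(f)$, by Lemma~\ref{lem:local} and Proposition~\ref{prop:sim}.

Let $R=\sum_{|S|\ge2}\hat g^S$. Reversing all votes and then exchanging the names $a$ and $b$ preserves the uniform distribution and $x^{ab}$, but exchanges $R_a$ and $R_b$. Thus $R$ is orthogonal to every map of the form $h(x^{ab})(e_a-e_b)$. By Lemma~\ref{lem:structure}(a), $R$ is within squared distance $\lesssim N(\hat g)$ of a sum of such maps. Hence $\|R\|^2\lesssim M_p^*(f)$. It now suffices to bound the probability by $e^{1-t}+m^2\|R\|^2$, so we may assume $\|R\|\le1/m$.

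Write $\hat g_c=1/m+U+R_c$, where $U=\sum_iu(\sigma_i)$ and $\E u=0$. Let $s=\|U\|$. By neutrality, $u$ depends only on the position of $c$, so $u^2\le m\|u\|^2=ms^2/n\le s^2$. Hence $\E U^4\le4s^4$, and H\"older's inequality gives $s\le2\,\E|U|=4\,\E U^-$. Since $\hat g_c\ge0$, we have $\E U^-\le1/m+\|R\|\le2/m$. So $s\le8/m$.

If $s>0$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E e^{U/s}\le(1+1/n)^n\le e$. So $\Pr[U>8t/m]\le e^{1-t}$, which also holds when $s=0$. Moreover, $\Pr[R_c>1/m]\le m^2\|R\|^2$. Outside these two events, $g_c\le2(2+8t)/m\le20t/m$.
\end{proof}

Now take $p=1-\lambda/m$ for a constant $\lambda$. Two candidates at distance $j$ in a vote remain undetermined with probability at most $(1-p)(1-p^2)^{j-1}$. So the expected number of undetermined pairs per vote is at most $\lambda/p^2$, which stays bounded as $m$ grows.

\begin{theorem}\label{thm:alg}
For every $\lambda>0$ there are $m_0$ and $K'$ such that the following holds for $m\ge m_0$, $n\ge m^2$ and the $p$-scheme with $p=1-\lambda/m$. Let $f$ be a scoring rule with uniformly random tie-breaking, or an anonymous neutral Condorcet-consistent rule. Then, for some $k$, any voter can increase the probability that the winner is among her top $k$ candidates by at least $1/(nm^{K'})$, on average over her vote and her information. She can do so by a randomized algorithm that changes her vote by at most one adjacent swap. Its running time and its number of calls to $f$ are polynomial in $n$ and $m$.
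\end{theorem}

\begin{proof}
Fix $c$. For $b\ne c$, define a function $\psi_b$ of one vote as follows. For a Condorcet-consistent rule, $\psi_b=x^{cb}$. For a scoring rule, $\psi_b$ is the score of $c$ minus that of $b$, scaled so that $\|\psi_b\|=1$. In both cases $\E\psi_b=0$, and $c$ wins whenever $\sum_j\psi_b(\sigma_j)>0$ for all $b$. Let $\phi$ be the conditional expectation of $\psi_b$ given the position of $c$; it does not depend on $b$. We claim that
\[
|\psi_b|\le\sqrt m,\qquad 1/3\le\|\phi\|^2\le1 .
\]
In the first case, $\|\phi\|^2=(m+1)/(3(m-1))$. In the second, normalize the score vector to have mean $0$ and variance $1$. The score difference then has second moment $2m/(m-1)$ and absolute value at most $\sqrt{2m}$, and $\|\phi\|^2=m/(2(m-1))$. This proves the claim.

For large $m$ we have $\rho=p^{m-1}\ge e^{-2\lambda}$. Put $A=11/\rho$ and $\beta=A\sqrt{(\ln m)/n}$. Since $n\ge m^2$, we have $\beta\sqrt m\le1$ for large $m$. Under the density $1+\rho\beta\phi$, the function $\psi_b$ has second moment at most $2$ and mean $\mu=\rho\beta\|\phi\|^2\in[\rho\beta/3,\beta]$. By Bernstein's inequality, the sum of $n$ independent copies is at most $0$ with probability at most $\exp(-3n\mu^2/16)\le m^{-2}$. So $c$ wins with probability at least $3/4$ under this density. Lemma~\ref{lem:tilt}, whose proof holds for every $m$, gives
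\[
\Pr[(T_\rho f)_c>1/2]\ge m^{-A^2}/16 .
\]
Apply Theorem~\ref{thm:many} with $t=m/40$. For large $m$ the term $e^{1-t}$ is negligible, so $M_p^*(f)\ge m^{-K_1}$ for some $K_1$ depending only on $\lambda$.

By anonymity and $\Gamma_i^*\le1$, every voter has $\E\Gamma_i^*\ge m^{-K_1}/n$. Put $\xi=m^{-K_1-1}/(4n)$. For some fixed $k$, the best of her $m$ options (the true vote and its $m-1$ adjacent swaps) then gains at least $4\xi$ in expectation.

The algorithm estimates $F_i(\tau)(\Top_k(\sigma_i))$ for each option $\tau$ by running $f$ on random extensions of $P_{-i}$. These can be sampled almost uniformly in polynomial time~\cite{KK}. Polynomially many samples make all $m$ estimates accurate to within $\xi$, with probability at least $1-\xi$. The algorithm submits the option with the largest estimate. Compared with the best option it loses at most $2\xi+\xi$ in expectation, so it gains at least $\xi$.
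\end{proof}

\section{Conclusion}\label{sec:con}

For uniformly random votes and a fixed number of candidates, hiding a constant fraction of the comparisons leaves scoring rules and anonymous Condorcet-consistent rules with gains of the largest possible order. The rules that it protects at every level of information are those whose forecasts imitate one of Gibbard's lotteries. With many candidates and few missing pairs, sampling gives an inverse polynomial gain under the anonymous neutral versions of the same rules, despite the worst-case hardness results for weak and strong manipulation.

Our results concern the average over extensions and do not provide lies that succeed in every extension. Three further questions remain. The first is whether the polynomial bounds of Section~\ref{sec:many} hold without neutrality, or for constant $p$ as $m$ grows. The second is what happens under schemes that are not admissible, such as a poll that asks each voter for a single comparison. The third is to determine the best dependence of $\gamma$ on $\epsilon$ and $m$ in Theorem~\ref{thm:gibbard}, for which our proof gives very poor bounds.

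\end{document}
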